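# A SINGLE MULTI-BIAS NEURON BEATS ONE HALF: THE SECOND-ORDER TERM IN BOOLEAN KNOT COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every Boolean function of sufficiently many variables can be computed by one ReLU multi-bias neuron with fewer knots than half its truth table. Let $K^*(n)$ be the number of knots needed for the hardest function of $n$ bits. Recent work on multi-bias activations shows that $K^*(n)\le 2^n-1$ and $K^*(5)\ge8$. We prove that
$$K^*(n)=2^{n-1}-\Theta\big(n2^{n/2}\big),$$
which determines the leading term together with the sign and order of the correction. The lower bound follows by counting. The upper bound says that every two-colouring of the cube has a linear ordering whose number of colour changes is $\Omega(n)$ standard deviations below the mean for a fair coin sequence. To prove it, we use linear constraints to form $\Theta(n^2)$ blocks, make the score of each block fluctuate, and align the fluctuations. For neurons with fixed alternating coefficients, the corresponding branch count is $2^n-\Theta(n2^{n/2})$.

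## 1 INTRODUCTION

A neuron that reshapes one projection pays for every label change along it. Anonymous (2027, Theorem 1) fixes the binary projection and interpolates the labels, obtaining $K^*(n)\le2^n-1$. The same theorem gives $K^*(5)\ge 8$ by enumeration. It leaves open how much can be saved by adapting the projection to the target.

A random target changes label about $2^{n-1}$ times along a fixed ordering, with standard deviation of order $2^{n/2}$. There are at most $3^{n^2}$ linear orderings, so choosing among them saves $O(n)$ standard deviations at best. We show that a saving of this order is available for *every* target. Beating the mean by this much requires exploiting all $\Theta(n^2)$ bits of freedom in the projection, up to a constant factor, with no randomness in the labels.

This paper makes three contributions.

1. We prove $K^*(n)=2^{n-1}-\Theta(n2^{n/2})$. The same estimate holds for almost every individual function.
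2. We construct linear orderings with $\Theta(n^2)$ adjustable blocks. For any target without an already good ordering, each block fluctuates at the square-root scale with constant probability.
3. We deduce the second-order behaviour of the fixed-sign unit.

## 2 MULTI-BIAS NEURONS AND LINEAR ORDERINGS

**Definition.** Put $N=2^n$. A $K$-branch unit represents $f:\{0,1\}^n\to\{\pm1\}$ if
$$\sum_{k=1}^K a_k\,\mathrm{ReLU}(w\cdot x+b_k)$$
exceeds some fixed real threshold exactly when $f(x)=1$. Let $K(f)$ be the least such $K$, and let $K^*(n)=\max_fK(f)$. Encoding the inputs by $\pm1$ gives the same quantities. Define $K_\pm(f)$ and $K^*_\pm(n)$ likewise, with the coefficients fixed at $a_k=(-1)^{k+1}$.

**Scores.** A *linear ordering* lists the cube as $x_1,\dots,x_N$ by increasing value of an injective linear functional. Sorting lexicographically by several functionals also gives a linear ordering, provided no tie remains. The *score* of an ordering is
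$$S=\sum_{i<N}f(x_i)f(x_{i+1}).$$
Let $M$ be the larger of zero and the maximum score. Permuting or complementing coordinates does not change $M$.

**Lemma 1 (Knots count label changes).** *$K(f)$ is the minimum of $(N-1-S)/2$ over all linear orderings.*

*Proof.* The quantity $(N-1-S)/2$ counts label changes. Given a representation, perturb its threshold and then its direction to remove all ties. Each of its at most $K$ nonconstant affine pieces crosses the threshold at most once. This direction appears in Anonymous (2027, Appendix A.5).

Conversely, suppose the labels change across points $\theta_1<\dots<\theta_k$ of the projection line. Choose the threshold $1$ or $-1$ so that output zero gives the first label. Place knots $s_i$ with $s_1<\theta_1<s_2<\dots<s_k<\theta_k$, and choose the slope after $s_i$ so that the output crosses the threshold at $\theta_i$. □

## 3 EVERY TARGET HAS A BETTER-THAN-RANDOM PROJECTION

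**Theorem 1 (Second-order knot complexity).** *There is an absolute constant $\kappa>0$ such that, for all sufficiently large $n$,*
$$2^{n-1}-\tfrac34\,n2^{n/2}\;\le\;K^*(n)\;\le\;2^{n-1}-\kappa\, n2^{n/2}.$$
*The lower bound holds for $K(f)$ for all but a fraction $e^{-n^2/100}$ of the functions $f$.*

*Proof of the lower bound.* Linear orderings are the chambers of an arrangement of fewer than $3^n$ hyperplanes in $\mathbb R^n$, so there are at most $3^{n^2}$ of them. For uniform $f$, the score of each is a sum of $N-1$ independent signs. Hoeffding's inequality gives
$$\Pr\big(M\ge1.49n\sqrt N\big)\le3^{n^2}e^{-1.11n^2}\le e^{-n^2/100}.$$
Now apply Lemma 1. □

The upper bound is proved in Sections 4–6, with the supporting estimates in Appendix A.

**Corollary 1 (Fixed signs).** *For every $f$ we have $2K(f)-1\le K_\pm(f)\le2K(f)$. Hence $K_\pm^*(n)=2^n-\Theta(n2^{n/2})$.*

*Proof.* Two nearby hinges of opposite sign make a step up or down, and one step per label change suffices. Conversely, the slopes of a fixed-sign unit are integers that start at zero and move by one at each hinge. Crossing a threshold $k\ge1$ times needs $k$ nonzero slopes of alternating sign, hence at least $2k-1$ hinges. □

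## 4 A SMALL SCORE FORCES REGULARITY

It remains to show that $M=\Omega(n\sqrt N)$ for every $f$. We therefore assume from now on that $n$ is large and
$$M\le n\sqrt N.\tag{1}$$
All constants and $o(1)$ terms are uniform in $f$.

Let $\mathbb E_Jf$ denote the average of $f$ over the coordinates in $J$. For $\delta\in\{0,1\}^n$, let $\alpha(\delta)$ be the mean of $f(x)f(x')$ over pairs at Hamming distance $|\delta|$.

**Proposition 1 (Regularity).** *Under (1), the following hold.*

*(a) If $|J|\le n/2$, then $\mathbb E(\mathbb E_Jf)^2\le C(M/N+2^{-|J|})$.*

*(b) $\sum_\delta\alpha(\delta)^2\le2^{O(\log^2n)}$.*

*(c) If $|J|\le n/20$, the matrix $G(x,x')=\mathbb E_yf(x,y)f(x',y)$, indexed by $x,x'\in\{0,1\}^J$, satisfies $G\preceq6I$.*

Parts (a) and (b) will control the mean score of our construction. Part (c) will control its fluctuations.

## 5 THE BLOCK CONSTRUCTION

### 5.1 A LINEAR SELECTOR WITH QUADRATICALLY MANY ADDRESSES

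**Lemma 2 (Selector).** *Let $q\ge8$ be even and let $m$ be a power of two. Put $g_0=\binom q{q/2}+\binom q{q/2+1}$ and $g=g_0+4m-2$. There is a partition of $\{0,1\}^g$ into clusters with the following properties. Each cluster has a sign, its members have distinct labels in $[q]$, and each cluster containing label $1$ has an address $(i,j)\in[m]^2$. Moreover:*

*(a) The clusters are the level sets of a linear functional.*

*(b) Given reals $v_2,\dots,v_q$, $u_1,\dots,u_m$ and $v_1',\dots,v_m'$, some linear functional takes the value $\pm v_l$ at member $l$ of every cluster, up to an additive constant depending on the cluster. The sign is that of the cluster, and $v_1=u_i+v_j'$ at address $(i,j)$.*

*(c) A cluster containing labels $1,\dots,q-2$ is full, meaning that it contains all $q$ labels. Each address has exactly $2^{g-g_0-1}/m^2$ full clusters.*

### 5.2 THE RANDOM ORDERING

**Coordinates.** Let $q=r+2$, where $r$ is a large even absolute constant fixed in Appendix A.5. Put $P=2^{\lfloor n/10^6\rfloor}$, and take any $m$ for which $2^g\le\sqrt P$. Set
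$$T=P^{36},\qquad h=n-g-\log_2T,\qquad A=2^h,\qquad L=AP.$$
Split the input into $g$ selector bits, $h$ *outer* digits $t_0,\dots,t_{h-1}$, and $\log_2T$ *inner* digits $y_0,y_1,\dots$. The first $h_0=4\lfloor n/160\rfloor$ outer digits are *low*, and the rest are *middle*. Each member of a cluster thus carries a *copy* of the $(t,y)$-cube.

**Weights.** Let $\mathsf G(k)$ be the law on $\mathbb Z$ with mass proportional to $e^{-|j|/k}$. Choose the $w_i$ independently. Each is a uniform odd multiple of $2^i$ in $[0,L)$, plus $L$ times an independent variable. That variable has law $\mathsf G(P^{15})$ for low $i$ and $\mathsf G(P)$ for middle $i$. Writing $P=2^{s+1}$, define
$$\iota(y)=\sum_i2^iy_i+2^s\sum_{i<s}y_i,\qquad \pi(t,y)=w\cdot t+A\,\iota(y).$$
The map $t\mapsto w\cdot t \bmod A$ is a bijection, since the digits of $t$ can be recovered in increasing order. The map $\iota$ is injective, and therefore so is $\pi$.

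**Shifts.** A *standard shift* is a uniform integer in $[0,L)$ plus $L$ times an independent $\mathsf G(P^{16})$ variable. Put $W=n^2LP^{16}$. Let $v_2,\dots,v_r$ and $v_1',\dots,v_m'$ be independent standard shifts. The two *guards* $v_{r+1}$ and $v_{r+2}$ are further independent standard shifts, displaced by $10W$ and $-10W$. The integers $u_i\in[0,L)$ are left free.

**Ordering.** Call $\eta\in\mathbb R^q$ *admissible* if no two entries differ by $0$ or $\pm1$. First apply a uniformly random permutation and complementation of the input coordinates. Then sort by cluster, next by the *position* $\pi(t,y)\pm v_l$, and finally by $y_s\pm\eta_l$. By Lemma 2, this is a linear ordering.

In a negative cluster, complementing $(t,y)$ and reversing the order gives the rule for a positive cluster. Reversal preserves scores. We therefore treat every cluster as positive, with the arguments of $f$ complemented where necessary.

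The score now decomposes as
$$S=S_0+\sum_{i,j\le m}F_{ij}(u_i+v_j')+O(2^g).\tag{2}$$
Here $F_{ij}$ is the total score inside the clusters with address $(i,j)$, as a function of the shift of copy 1. The term $S_0$ comes from clusters without an address, and the error comes from junctions between clusters. Both $S_0$ and the functions $F_{ij}$ are independent of all $u_i$ and $v_j'$.

### 5.3 THE MEAN IS HARMLESS AND THE BLOCKS FLUCTUATE

**Proposition 2 (Mean score).** *For every fixed $(u_i)$ and admissible $\eta$, we have $\mathbb ES\ge-C(M+\sqrt N)$.*

Put $\sigma^2=N/(2^{g_0+1}m^2)$. For bounded $F:\mathbb Z\to\mathbb R$ and a standard shift $v$, define
$$\rho_F(u)=\inf_{z\in\mathbb R}\mathbb E_v\min\big\{1,\;|F(v+u)-F(v)-z|/\sigma\big\}.$$
Call $F$ *$\kappa_1$-mobile* if at most $2^{-\kappa_1n}L$ integers $u\in(-L,L)$ satisfy $\rho_F(u)\le\kappa_1$. We will use repeatedly that translating a standard shift by $O(L)$ changes its point probabilities by a factor $1+o(1)$.

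**Proposition 3 (Mobility).** *There are an absolute constant $\kappa_1\in(0,1)$ and a fixed finite set of admissible vectors such that the following holds. If $\eta$ is uniform on that set, each $F_{ij}$ is $\kappa_1$-mobile with probability at least $\kappa_1$.*

## 6 ALIGNING THE BLOCKS

One free shift has enough values to gain a constant fraction of $\sigma$ per block from linearly many blocks at once.

**Lemma 3 (Simultaneous gain).** *Let $F_1,\dots,F_m$ be bounded functions, of which $k$ are $\kappa_1$-mobile, and suppose $e^m\le2^{\kappa_1n-1}$. For independent standard shifts $v_j'$,*
$$\mathbb E\max_{0\le u<L}\sum_jF_j(u+v_j')\;\ge\;\operatorname*{avg}_{0\le u<L}\mathbb E\sum_jF_j(u+v_j')+\kappa_2k\sigma,\qquad\kappa_2=\kappa_1^2/150.$$

*Proof.* Put
$$H_j(u)=\sigma^{-1}\mathbb E\Big[\sum_iF_i(u+v_i')\,\Big|\,v_1',\dots,v_j'\Big],\qquad Z_j=\log\operatorname*{avg}_u e^{H_j(u)}.$$
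By convexity, $Z_j$ and $\max H_j$ are submartingales. Also $\max H_j\ge Z_j$ and $Z_0\ge\operatorname{avg}H_0$.

Suppose that $F_j$ is mobile and $\max H_{j-1}-Z_{j-1}\le m$. The probability measure $\nu\propto e^{H_{j-1}}$ then has point masses at most $e^m/L$. Two independent samples from $\nu$ therefore satisfy $\rho_{F_j}(u-u')>\kappa_1$ with probability at least $1/2$.

Let $Y$ be $H_j-H_{j-1}$ minus its $\nu$-mean. Up to a term independent of $v_j'$, the difference $Y(u)-Y(u')$ equals $(F_j(u+v_j')-F_j(u'+v_j'))/\sigma$. The triangle inequality gives
$$\mathbb E_{v_j'}\mathbb E_\nu\min(1,|Y|)\ge\kappa_1/5.$$
Since $e^y-1-y\ge\min(1,|y|)^2/3$, it follows that
$$\mathbb E_{v_j'}(Z_j-Z_{j-1})=\mathbb E_{v_j'}\log\mathbb E_\nu e^Y\ge\tfrac16(\kappa_1/5)^2=\kappa_2.$$

Let $\tau$ be the first $j$ with $\max H_j-Z_j>m$, or $m$ if there is none. Let $p$ be the probability that there is such a $j$. Optional stopping gives
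$$\mathbb E\max H_m\ge\mathbb EZ_\tau+mp\ge Z_0+\kappa_2k(1-p)+mp\ge Z_0+\kappa_2k.\qquad\square$$

*Proof of the upper bound in Theorem 1.* Let $m$ be the largest power of two with $2^g\le\sqrt P$ and $e^m\le2^{\kappa_1n-1}$. Then $m=\Omega(n)$.

In (2), each $u_i$ can be optimized separately. Condition on everything except the $v_j'$, and apply Lemma 3 for each $i$. Averaging with Propositions 2 and 3 gives
$$M\ge\mathbb E\max_{u_1,\dots,u_m}S\ge-C(M+\sqrt N)+\kappa_1\kappa_2m^2\sigma-O(2^g).$$
Since $m^2\sigma=2^{-(g_0+1)/2}m\sqrt N$, we obtain $M=\Omega(n\sqrt N)$. If (1) fails, that conclusion is immediate. Lemma 1 completes the proof. □

## 7 RELATED WORK

**Multi-threshold logic.** The closest work is Anonymous (2027), which defines $K^*(n)$ and relates it to orderings of the cube. By Lemma 1, $K(f)$ is also the number of thresholds needed by the multi-threshold element of Haring (1966). Olafsson & Abu-Mostafa (1988) study the capacity of such elements by counting, and our lower bound is a routine argument of that kind. Obradović & Parberry (1989) and Bohossian & Bruck (1997) study circuits built from related gates. The new part of Theorem 1 is the matching upper bound for every function.

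**Random projections of the cube.** Borgs et al. (2005) prove that nearby values of a random signed sum have Poisson statistics and asymptotically uncorrelated configurations. This suggests the leading constant $1/2$. Our setting requires control of an arbitrary colouring at the scale $\sqrt N$, and we do not use their results.

**Borrowed techniques.** The trees in Lemma 2 encode the discrete Haar matrix, which Li & Nikolov (2023) use in discrepancy theory. Averaging over cube symmetries is in the spirit of Delsarte (1973). Lemma 3 is an exponential-weights analogue of Sudakov minoration. The variance bound in Lemma 6 uses the argument of Welch (1974), and the Thue–Morse Fourier estimate goes back to Gelfond (1968). Lemma 5 combines the Littlewood–Offord bound of Erdős (1945) with counting cube points in subspaces, as in Odlyzko (1988).

## 8 CONCLUSION

Choosing the projection brings every Boolean function below $2^{n-1}$ knots by an amount of order $n2^{n/2}$, and almost no function allows a larger order of saving. We have not determined the constant in this correction. Our $\kappa$ is very small and the proof applies only for large $n$, so it gives no new information about $K^*(5)$. The result concerns representation and makes no claim about gradient training.

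## REFERENCES

Anonymous. Identity-exact multi-bias activations: Breaking optimization symmetry without changing the pretrained function. Submitted to *ICLR*, 2027.

V. Bohossian and J. Bruck. Multiple threshold neural logic. In *NeurIPS*, 1997.

C. Borgs, J. Chayes, S. Mertens, and C. Nair. Proof of the local REM conjecture for number partitioning I: Constant energy scales. arXiv:cond-mat/0501760, 2005.

P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Research Reports Supplements*, 10, 1973.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

A. O. Gelfond. Sur les nombres qui ont des propriétés additives et multiplicatives données. *Acta Arithmetica*, 13:259–265, 1968.

D. R. Haring. Multi-threshold threshold elements. *IEEE Transactions on Electronic Computers*, EC-15:45–65, 1966.

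L. Li and A. Nikolov. On the gap between hereditary discrepancy and the determinant lower bound. arXiv:2303.08167, 2023.

Z. Obradović and I. Parberry. Analog neural networks of limited precision I: Computing with multilinear threshold functions. In *NeurIPS*, 1989.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

S. Olafsson and Y. S. Abu-Mostafa. The capacity of multilevel threshold functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 10:277–281, 1988.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.

## A PROOFS

Constants denoted $C$ may depend on $r$. Displayed numerical constants do not. Fourier coefficients are normalized as averages, and $\|\cdot\|_F$ is the Frobenius norm.

### A.1 PROOF OF PROPOSITION 1

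**An interleaving inequality.** Split the coordinates into $t\in\{0,1\}^k$, where $1\le k\le n/2$, and a binary counter $x\in[0,2^{n-k})$. For $\epsilon\in\{0,1\}$, put $\beta=x+\epsilon|t|$. Reading the counter cyclically, define
$$\phi(t,\beta)=f(t,\beta-\epsilon|t|),\qquad\bar\phi(t,\beta)=\tfrac12\big(\phi(t,\beta)+\phi(t,\beta+1)\big),\qquad Q_\epsilon(f)=\mathbb E_\beta(\mathbb E_t\bar\phi)^2.$$

For $j\in[k]$, let $\ell=2^{k-j}$, and let $y\in[0,\ell)$ have digits $t_{j+1},\dots,t_k$. Sort first by $(t_1,\dots,t_{j-1})$ and then by
$$y\pm\ell\beta-(u+\tfrac12)t_j.$$
The sign is uniform, and $u$ is uniform on $\{1-\ell,3-\ell,\dots,\ell-1\}$. Call the score $S_j$.

Apart from $O((1+\epsilon n)2^k)$ points near the ends, this ordering interleaves pairs of progressions. Consider two such interior points whose $t$-vectors first differ at $j$. They are adjacent with probability $1/\ell$ if their $\beta$-values agree, with probability $1/(2\ell)$ if those values differ by one, and never otherwise. Hence
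$$M\ge\sum_j2^{-j}\mathbb ES_j=2^{-k}\sum_\beta\sum_{t\ne t'}\bar\phi(t,\beta)\bar\phi(t',\beta)+O\big((1+\epsilon n)2^k\big).$$
The omitted terms $t=t'$ total at most $N2^{-k}$.

Now average over all complementations of the inputs of $f$. This diagonalizes the nonnegative quadratic form $Q_\epsilon$ in the Walsh basis $(\chi_I)$, giving
$$\sum_I\hat f(I)^2Q_\epsilon(\chi_I)\le M/N+C(1+\epsilon n)2^{-k}.\tag{3}$$

**Part (a).** The case $|J|\le1$ is trivial. Otherwise let $J$ consist of $t$ and the lowest counter digit. If $I\cap J=\emptyset$, then $Q_0(\chi_I)\ge1/2$, and (3) applies.

**Part (b).** Let $J$ consist of $t$ and the lowest $j=\lceil\log_2n\rceil$ counter digits, and let $I\supseteq J$. Write $\psi$ for the factor of $\chi_I$ on the remaining counter digits. Parseval's identity on the cyclic counter gives
$$Q_1(\chi_I)=\sum_\xi\sin^{2k}(\pi\xi)\cos^2(\pi\xi)\,|\hat\psi(2^j\xi)|^2\prod_{i<j}\sin^2(\pi2^i\xi),$$
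where $\xi$ ranges over the multiples of $2^{k-n}$ in $[0,1)$.

Restrict the sum to $\xi\in\frac12+2^{-j}[\frac12,\frac32)$. The first factor is then at least $1/2$, and every other trigonometric factor is at least $4^{-j}$. Moreover, $2^j\xi$ runs through each frequency of $\psi$ once. Thus $Q_1(\chi_I)\ge2^{-O(\log^2n)}$.

Let $\omega_k$ be the mean of $\hat f(I)^2$ over $|I|=k$. Combine this bound with (1), (3) and part (a), and average over $J$. For some $\Lambda=2^{O(\log^2n)}$ we obtain
$$\binom{n-j}k\tilde\omega_k\le\Lambda2^{-j}\qquad\text{for all }j\le n/2\text{ and }\tilde\omega_k\in\{\omega_k,\omega_{n-k}\}.$$
For $j\le\lceil\log_2n\rceil$ this is trivial.

Since $\alpha=\sum_I\omega_{|I|}\chi_I$, we have $\sum_\delta\alpha(\delta)^2=N\sum_k\binom nk\omega_k^2$. If $n/4\le k\le n/2$, take $j=n-2k$ to get $N\tilde\omega_k\le(n+1)\Lambda$, and use $\binom nk\tilde\omega_k\le1$. If $k<n/4$, take $j=\lfloor n/2\rfloor$. Vandermonde's identity gives $\binom nk\le(k+1)\binom{\lceil n/2\rceil}k^2$, so $N\binom nk\tilde\omega_k^2\le2(k+1)\Lambda^2$. Summing over $k$ proves (b).

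**Part (c).** We may assume $j=|J|\ge2$. We first show that distinct $x,x'$, with complements $\bar x,\bar x'$, satisfy
$$G(x,x')+G(\bar x,\bar x')\le2^{-j}.\tag{4}$$
After complementing coordinates, take $x=0$ and $x'=1_I$. Choose $\theta\in\mathbb R^I$ generic subject to having sum zero, and perturb it to have a tiny positive sum. Then $0_I$ and $1_I$ are consecutive in the $\theta$-ordering of $\{0,1\}^I$.

Order the *rows* $\{0,1\}^J$ by Hamming weight on $J\setminus I$, then by $\theta$, then by binary value on $J\setminus I$. A consecutive pair has difference $1_I$ only when its restriction to $J\setminus I$ is alone in its Hamming layer. The only such pairs are $(x,x')$ and $(\bar x',\bar x)$, which coincide if $I=J$. The last and first rows do not differ by $\pm1_I$, because they are complementary and not consecutive.

Read the other $n-j$ coordinates as a counter $y$. Fix $i_0\in I$, choose $\lambda_i$ uniformly in $[0,2^{\lfloor n/2\rfloor})$ for $i\ne i_0$, and define $\lambda_{i_0}$ by $\lambda\cdot1_I=0$. Sort the points $(z,y)$ by $y+\lambda\cdot z$, breaking ties by the row order.

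Up to $O(2^jn\sqrt N)$, the score is a sum of cyclic correlations between cyclically consecutive rows. The designated pairs have shift zero. For any other pair, conditioning on all but a suitable free $\lambda_i$ makes the shift uniform on a progression of length $2^{\lfloor n/2\rfloor}$ and step $1$ or $2$.

Let $J'$ consist of counter digits $1,\dots,\lfloor n/4\rfloor$, with digit $0$ excluded. Up to $O(N^{1/4})$ terms, each such progression is a union of $J'$-subcubes. By (a), the undesignated pairs therefore have total expectation
$$O\big(N\,\mathbb E|\mathbb E_{J'}f|+N^{3/4}\big)=O(N^{7/8}).$$
By (1), the left side of (4) is at most $C2^jN^{-1/8}\le2^{-j}$.

The matrix $\tilde G(x,x')=G(x,x')+G(\bar x,\bar x')$ dominates $G$, is positive semidefinite, and has diagonal $2$. For any real vector $z$, inequality (4) gives
$$z^\top Gz\le\sum_{x,x'}\tilde G(x,x')\big(z_xz_{x'}+|z_xz_{x'}|\big)\le4\|z\|_2^2+2^{1-j}\|z\|_1^2\le6\|z\|_2^2.\qquad\square$$

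### A.2 PROOF OF LEMMA 2

Take $d\in\mathbb R^q$ with sum zero, and two complete binary trees with $m$ leaves each. On each tree assign real leaf values summing to $d_1$. The *flow* at a vertex is the sum of the leaf values below it. Form a vector in $\mathbb R^g$ with these coordinates:

- $d(I)=\sum_{l\in I}d_l$ for each $I\subset[q]$ of size $q/2$ or $q/2+1$;
- the flow at each leaf;
- the left flow minus the right flow at each internal vertex.

These vectors form a subspace $Z$, on which $d$ and the flows are linear functions. The clusters are the nonempty intersections of the cube with cosets of $Z$. A generic vector in $Z^\perp$ gives (a).

Consider a vector of $Z$ with entries in $\{0,\pm1\}$. Each $d_l$ is a difference of two entries, hence an integer. After negating if necessary, at most $q/2$ of the $d_l$ are negative. If the positive ones summed to at least two, so would the largest $q/2$ of the $d_l$, which is impossible. Hence $d=0$ or $d=e_l-e_{l'}$.

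All flows are integers. By parity, a vertex of flow $0$ has two children of flow $0$. A vertex of flow $\pm1$ passes all of it to one child. Each tree therefore carries nothing if $d_1=0$, and a single root-to-leaf path otherwise.

It follows that a cluster embeds in $d$-space with all differences of the form $e_l-e_{l'}$. Translate one member to zero. Any two of the others share their positive index or their negative index, so all of them share the same one. The cluster is thus a translate of $\{e_l:l\in I\}$ or of $\{-e_l:l\in I\}$. This defines its sign and labels. Two-point clusters receive sign $+$, and singletons receive sign $+$ and label $2$.

Members other than $1$ agree on the trees. Member $1$ differs from them along two paths, whose leaves $(i,j)$ are the address. For (b), extend the functional
$$\sum_{l\ge2}v_ld_l+\sum_iu_i\,\mathrm{flow}(i)+\sum_jv_j'\,\mathrm{flow}'(j)$$
from $Z$ to $\mathbb R^g$.

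Finally, suppose a positive cluster contains labels $1,\dots,q-2$. Each indexing set $I$ separates two of these labels, so member $l$ has $I$-coordinate $1_I(l)$. The two other members can then be obtained from member $2$ by changing only these coordinates.

A positive full cluster with a given address is specified by its member $2$. That point has $g_0+2(\log_2m+1)$ prescribed coordinates, and the rest are free. Negative full clusters are the complements of the positive ones. This proves (c). □

### A.3 TWO POSITIONS ARE NEARLY INDEPENDENT

**Tameness.** A $\mathsf G(k)$ variable is *tame* if its absolute value is at most $n^2k$. A weight or shift is tame if its geometric part is. All variables are tame except with probability $O(ne^{-n^2})$, which is negligible against every fixed power of $N$. For tame $w$, with $W_0=2n^3LP^{15}$,
$$[W_0,AT-W_0]\cap\mathbb Z\;\subseteq\;\operatorname{im}\pi\;\subseteq\;[-W_0,AT+W_0].\tag{5}$$

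**Digits and offsets.** For an integer $p$ and a copy $l$, define $t_l(p)\in\{0,1\}^h$ and $o_l(p)\in\mathbb Z$ by
$$w\cdot t_l(p)+v_l=p+Ao_l(p).\tag{6}$$
Copy $l$ occupies position $p+A\tau$ exactly when $\tau-o_l(p)\in\operatorname{im}\iota$. Its outer digits there are $t_l(p)$, and its inner digits are $\iota^{-1}(\tau-o_l(p))$.

Given positions $p_1,p_2,\dots$, the $i$th *layer* is the $0/1$ array $B_i$ whose $(l,j)$ entry is digit $i$ of $t_l(p_j)$. Adding $2^i$ to $v_l$ preserves the earlier layers and complements row $l$ of $B_i$.

All our layers have bounded size. There are therefore only boundedly many possible sets of layers, and any relation, minor or coefficient chosen as a function of such a set is bounded.

**Lemma 4 (Two positions).** *Fix tame middle weights and integers $p\not\equiv p'\pmod{2^{h_0/4}}$. Give at most $q$ copies independent standard shifts, with any fixed displacements. Record their low digits, middle digits and offsets at $p$ and $p'$.*

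*There is a set of good values of the low digits, of probability at least $1-C2^{-n/400}$, with the following property. If the low digits are good, then changing the middle digits arbitrarily, and each offset by at most $P$, changes the probability of the record by a factor $1+O(n^3P^{-14})$.*

*Proof.* Call the low digits good if the layers $B_i$ with $i<h_0/2$, together with the row indicators, generate a full-rank lattice whose index is a power of two.

A permitted change of the record alters the equations (6) by an array of multiples of $2^{h_0}$, of size $O(n^3LP)$. In the good case this array is a combination of boundedly many generators. The coefficients can be taken of the same order of size and divisible by $2^{h_0-C}$. Translating the corresponding $w_i$ and $v_l$ gives a bijection between the two events. It keeps each $w_i$ an odd multiple of $2^i$, and changes probabilities by a factor $\exp(O(n^3P/P^{15}))$.

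If the digits are not good, a nonzero array $c$ over some odd prime field annihilates all the generators. It can be chosen from a bounded list. Pick $l$ with $c_{l1}=-c_{l2}\ne0$, and let $2^j$ be the largest power of two dividing $p-p'$. Each row of $B_j$ contains exactly one $1$.

For $h_0/4\le i<h_0/2$, consider adding $2^i$ to $v_l$, to $w_j$, or to both. These operations preserve the law modulo $A$ and all earlier layers. In $B_i$ they complement row $l$, the support of $B_j$, or both in turn. The mixed difference of $\langle c,B_i\rangle$ is $\pm2c_{l1}\ne0$. So, given the earlier layers, $\langle c,B_i\rangle$ vanishes with probability at most $3/4$. The total failure probability is at most $C(3/4)^{h_0/4}\le C2^{-n/400}$. □

### A.4 PROOF OF PROPOSITION 2

Fix a cluster. Let $\nu(\delta)$ be the expected number of its consecutive pairs with bitwise XOR $\delta$, in the coordinates of the construction. Averaging over the random cube symmetry makes its expected score $\sum_\delta\nu(\delta)\alpha(\delta)$. We show that $\nu$ is close in $\ell^2$ to a nonnegative function $\nu_0$ that is invariant under flips of the middle digits.

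**Position gaps at most one.** These pairs have total mass at most $qAT$. Two given points have such a gap with probability at most $C/(LP^{15})$. For different copies this follows from the law of their shifts. Within one copy the gap must be odd, and it follows from the law of $w_0$. This part of $\nu$ is therefore pointwise at most $CP^{20}$.

Apply Lemma 4 to $p$ and $p+1$, for each $0\le p<A$. At these residues, the offsets determine which copies are adjacent and what their inner digits are. Hence the contribution of good records is within a factor $1+O(n^3P^{-14})$ of its average $\nu_0$ over middle flips. The remaining records have mass at most $CAT2^{-n/400}$. Using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, the total $\ell^2$ error is at most
$$C\sqrt{AT}\,P^{10}\big(n^3P^{-14}+2^{-n/800}\big).$$

**Larger gaps.** On the tame event, (5) confines these pairs to positions within $O(W)$ of $0$ or $AT$. Their endpoints belong to a deterministic set of $O(W)$ points. At most $CW/k$ pairs have a gap in $[k,2k)$.

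Two given points have a gap in this range with probability at most $Ck/A$. For different copies, the difference is uniform modulo $A$. Within one copy, if the outer digits first differ at $i$, it is a uniform odd multiple of $2^i$ modulo $A$. If the outer digits agree, the gap is at least $A$ and the bound is trivial.

Each dyadic range thus contributes $\ell^2$ norm at most $CW/\sqrt A$. There are $O(n)$ ranges, so altogether
$$\|\nu-\nu_0\|_2\le Cn^3\sqrt{AT}/P.$$

There are at most $2^g\le\sqrt P$ clusters. By Proposition 1(b), their errors contribute $o(\sqrt N)$ to the mean, and so do the junctions.

In $\sum_\delta\nu_0(\delta)\alpha(\delta)$, only characters avoiding all middle digits survive. There are more than $n/2$ middle digits, so Proposition 1(a) bounds the total weight of these characters in $\alpha$ by $C(M+\sqrt N)/N$. The masses of the functions $\nu_0$ sum to at most $N$ over all clusters. □

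### A.5 CORRELATIONS OF THE TIE-BREAKING BIT

Let $\mu(\tau)$ be $-1$ raised to the binary digit sum of $\tau\bmod P$. Then $(-1)^{y_s}=\mu(\iota(y))$ and $\mu(\tau+P/2)=-\mu(\tau)$. Its Fourier coefficients on $\mathbb Z_P$ have modulus $\prod_{i\le s}|\sin(\pi2^i\xi/P)|$. Since $|\sin x\sin2x|<0.77$,
$$\sum_\xi|\hat\mu(\xi)|^4\le\max_\xi|\hat\mu(\xi)|^2\le2P^{-1/3}.\tag{7}$$

Define the $L$-periodic function $\tilde\mu$ by $\tilde\mu(w\cdot t+A\tau)=\mu(\tau)$. If copy $l$ occupies position $z$, its value of $(-1)^{y_s}$ there is $\tilde\mu(z-v_l)$. Put
$$R(z_1,\dots,z_4)=\operatorname*{avg}_{v\in\mathbb Z_L}\prod_j\tilde\mu(z_j-v),\qquad R(z)=R(z,0,0,0).$$

Let $\mathcal E$ be the set of vectors in $\{0,\pm1\}^h$ with at most $\gamma h$ nonzero entries. Fix an absolute $\gamma\in(0,1/20)$ so small that $|\mathcal E|\le P^{1/30}$. A quadruple is *paired* if it splits into two pairs whose differences lie in $w\cdot\mathcal E$ modulo $A$.

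**Lemma 5 (Only paired quadruples correlate).** *There is an absolute even $k$ such that, for large $n$,*
$$\mathbb E_w\sum_{\mathbf z\in\mathbb Z_L^4\text{ unpaired}}|R(\mathbf z)|^k\le1.$$

*Proof.* Choose $z_1,\dots,z_4,v_1,\dots,v_k$ uniformly in $\mathbb Z_L$, and write
$$z_j-v_l\equiv w\cdot t_{lj}+A\tau_{lj}\pmod L.$$
The quantity to bound is $L^4\,\mathbb E[1_{\rm unpaired}\prod_{l,j}\mu(\tau_{lj})]$. Let $U_i\subseteq\mathbb Q^{k\times4}$ be spanned by the row indicators, the column indicators and the layers $B_0,\dots,B_{i-1}$. Call a subspace *even* if all its integer arrays have even sum.

*Cancellation.* Condition on all variables modulo $A$. The law of $(\tau_{lj})$ modulo $P$ is invariant under integer combinations of the generators of $U_h$. If $U_h$ contains an integer array $B$ of odd sum, some bounded multiple of $B$ is such a combination. For large $n$, so is $(P/2)B$ modulo $P$. Adding it reverses the sign of the product. It therefore suffices to prove
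$$\Pr(\mathbf z\text{ unpaired and }U_h\text{ even})\le L^{-4}.\tag{8}$$

*The probability of a sequence of layers.* Call $i$ a *jump* if $B_i\notin U_i$. There are at most $4k$ jumps. Fix a sequence $(B_i)$, and condition on $z_1$ and on the weights at non-jumps. In the congruences modulo $A$, the remaining variables multiply linearly independent $0/1$ arrays. A nonzero bounded minor shows that there are $O_k(1)$ solutions. Since $w_i$ takes $2^{h-i-1}$ values modulo $A$, the sequence has probability at most
$$C_k\prod_{i<h}2^{-\dim U_i}.\tag{9}$$

*One even subspace.* Let $U\supseteq U_0$ be even. The reduction of $U\cap\mathbb Z^{k\times4}$ modulo two has $2^{\dim U}$ elements. Let $B$ be a uniform one, written as a $0/1$ array. Each $0/1$ array in $U$ then has probability $2^{-\dim U}$.

Let $\mathcal A_l\subseteq\{0,1\}^4$ consist of the vectors that lie in $U$ when placed in row $l$, with zeros elsewhere. This set contains $0000$, is closed under complementation, and contains only vectors of even weight. It cannot contain all eight of those, since they span $\mathbb Q^4$. So $|\mathcal A_l|\in\{2,4,6\}$.

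Call row $l$ of $B$ *bad* if it is not in $\mathcal A_l$ or if $|\mathcal A_l|=6$. We claim that
$$\sum_l\Pr(B\in U\text{ and row }l\text{ is bad})\le3\sqrt k.\tag{10}$$

Let $n_1$ count the rows $l$ of $B$ that are not in $\mathcal A_l$. Complementing a row preserves both $n_1$ and the law of $B$, and it negates that row's image in $\mathbb Q^{k\times4}/U$. Erdős (1945) showed that a uniformly signed sum of $n_1$ nonzero reals takes any given value with probability at most $2^{-n_1}\binom{n_1}{\lfloor n_1/2\rfloor}$. By projection the same holds for nonzero vectors. Hence
$$\Pr(B\in U\mid n_1)\le(1+n_1)^{-1/2},$$
and these rows contribute at most $\sqrt k$ to (10).

Suppose $n_6$ rows have $|\mathcal A_l|=6$. Adding independent uniform even vectors modulo two in those rows preserves the law of $B$. So $n_1$ stochastically dominates $\mathrm{Bin}(n_6,1/4)$, and $\Pr(B\in U)\le2/\sqrt{1+n_6}$. These rows contribute at most $2\sqrt k$, which proves (10).

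*Summation.* Fix the jumps and their layers, with $U_h$ even. There are $n^{O_k(1)}$ choices. By (10), some row $l$ has $\sum_i\epsilon_i\le3h/\sqrt k$, where $\epsilon_i$ is its summand in (10) for $U=U_i$.

The sets $\mathcal A_l$ increase with $i$. All those of size at most four therefore consist of vectors that are constant on both pairs of one fixed pairing. If $\mathbf z$ is unpaired, row $l$ must be bad at no fewer than $j=\lceil\gamma h/2\rceil$ non-jumps. By (9), the total probability of such sequences is at most
$$C_k\frac{(\sum_i\epsilon_i)^j}{j!}\le C_k\Big(\frac{6e}{\gamma\sqrt k}\Big)^{j}\le C_kA^{-6}$$
once $k$ is large. This proves (8). □

We now fix an even $r\ge k+5$ with $r>2\cdot10^4$ and $r\gamma\ge30$. Since $|R|\le1$, Lemma 5 also holds with exponents $r-5$ and $r-4$.

### A.6 MOMENTS OF A BLOCK STATISTIC

Fix an address and the cube symmetry. Let $X$ be the set of full clusters with this address, and put $D=|X|T\le P^{37}$. Then $\sigma^2=AD$.

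Let $f_l(t,\tau)\in\mathbb R^X$ list the labels in copy $l$ at outer digits $t$ and inner value $\iota(y)=\tau$. Set it to zero for $\tau\notin\operatorname{im}\iota$. Applying Proposition 1(c) separately to the positive and negative clusters gives the following property.

**(G)** *Let $J$ be a set of at most $n/100$ middle digits. List the entries of $f_l$ over $X$, over $\tau$, and over all values of the low digits and the digits in $J$. If the remaining digits are uniform, the resulting vector $V$ satisfies $\mathbb EVV^\top\preceq12I$.*

Let $v_1$ now also be an independent standard shift. Write $f_l[z]$ for the vector of copy $l$ at position $z$, which is zero if the copy is absent. For distinct $a,b,c,d\in\{2,\dots,r\}$, define
$$H(z)=\langle f_a[z]-f_b[z],\,f_c[z]-f_d[z]\rangle,\qquad\Psi=\sum_{z\in\mathbb Z}H(z)\prod_{l\le r}\tilde\mu(z-v_l).$$
The other $r-4$ copies in $[r]$, including copy 1, are *blockers*. Note that $|H|\le4|X|$, and that $H$ is supported on at most $2T$ positions in each residue class modulo $A$.

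**Lemma 6 (Block moments).** *Every choice of $a,b,c,d$ gives $\mathbb E\Psi^4\le10^8\sigma^4$, and some choice gives $\mathbb E\Psi^2\ge\sigma^2$. The upper bound holds for any sign-valued functions satisfying (G).*

*Proof.* Write $\Psi=\sum_{0\le p<A}\Phi_p$, where $\Phi_p=\Phi(\mathbf t(p),\mathbf o(p))$, $\Phi=\Phi_{ac}-\Phi_{ad}-\Phi_{bc}+\Phi_{bd}$, and
$$\Phi_{ac}(\mathbf t,\mathbf o)=\sum_\tau\langle f_a(t_a,\tau-o_a),f_c(t_c,\tau-o_c)\rangle\prod_{l\le r}\mu(\tau-o_l).$$
This is a bilinear form in two vectors of dimension $D$. Its matrix $\Pi(\mathbf o)$ is a signed partial permutation matrix. The form is unchanged when a constant is added to all offsets.

Write $p\sim p'$ if $t_l(p)-t_l(p')$ is the same for all $l\le r$. Let $J(p)$ be the set of digits on which all the $t_l(p)$ agree. The class of $p$ is obtained by reassigning these common digits, and such a reassignment changes the offsets by a constant.

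Except with probability $A2^h2^{-(r-1)\gamma h}\le N^{-20}$, every $J(p)$ has size at most $\gamma h$. We discard this exceptional event. Call a quadruple *matched* if it splits into two equivalent pairs. Matched quadruples are then paired, and we divide the expansion of $\Psi^4$ into three parts.

We will apply Lemma 4 to independent uniform residues $p,p'$. Its exceptional events have total probability $O(2^{-n/400})$, while the integrands are at most $CP^2D^4$. Their contribution is $O(D^2/P)$ and is omitted below.

**Step 1: unpaired quadruples.** Averaging over the blockers' shifts produces the factor $R(\mathbf z)^{r-4}$. By Lemma 5, this part has expectation at most $(8D)^4=o(\sigma^4)$.

**Step 2: matched quadruples.** Put
$$Y(p)=2^{-|J(p)|}\Big(\sum_{p'\sim p}\Phi_{p'}\Big)^2.$$
Then $\sum_pY(p)$ is the sum of the squares of the class sums. By inclusion–exclusion, the matched quadruples contribute at most $3(\sum_pY(p))^2$.

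The value $Y(p)$ is a nonnegative function of the record at $p$. By Lemma 4, at a cost of a factor $1+o(1)$, we may bound $\mathbb EY(p)Y(p')$ with the low digits and offsets fixed and all middle digits independent and uniform. We show that $\mathbb EY\le16\cdot145D$ in this model.

It suffices to prove the bound $145D$ with $\Phi_{ac}$ in place of $\Phi$. Let $J_0$ and $J_1$ be the common low and middle digits. Sum $\Phi_{ac}$ over the assignments to $J_0$. The result has the form
$$\phi(t_a,t_c)=V_a(t_a)^\top\Pi V_c(t_c),$$
where the arguments are now middle digits, the vectors have dimension $D_0=2^{|J_0|}D$, and $\|\Pi\|_{\rm op}\le1$.

Extend $V_l$ by zero outside the cube. For a vector $E$ with entries in $\{0,\pm1\}$, put $G_l(E)=\mathbb E_tV_l(t)V_l(t+E)^\top$. Each of the other $r-2$ copies remains in the cube after adding $E$ with probability $2^{-|E|}$, where $|E|$ is the support size. With $\varrho=2^{2-r}$, it follows that
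$$\mathbb E\,2^{-|J_1|}\Big(\sum_{e\in\{0,1\}^{J_1}}\phi^e\Big)^2=\mathbb E\,\phi\sum_e\phi^e=\sum_E\varrho^{|E|}\big\langle G_a(E),\Pi G_c(E)\Pi^\top\big\rangle_F.\tag{11}$$
Here $\phi^e$ is $\phi$ with the common middle digits set to $e$.

Let $J$ contain each middle digit independently with probability $\varrho$. Let $\Gamma_J$ be the second-moment matrix of the vector that lists $V_l$ over all assignments to $J$. For $E$ supported on $J$, the matrix $G_l(E)$ is $2^{-|J|}$ times the sum of the $(e,e+E)$ blocks of $\Gamma_J$. By Cauchy–Schwarz,
$$\sum_E\varrho^{|E|}\|G_l(E)\|_F^2=\mathbb E\sum_{\operatorname{supp}E\subseteq J}\|G_l(E)\|_F^2\le\mathbb E\,2^{-|J|}\|\Gamma_J\|_F^2\le145D_0.$$
The last step uses (G) and $\Pr(|J|>n/100)\le N^{-20}$. So (11) is at most $145D_0$, and dividing by $2^{|J_0|}$ gives the claim.

The matched part therefore has expectation at most $(3\cdot2320^2+o(1))\sigma^4$.

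**Step 3: an averaging estimate.** Let $\lambda,\lambda'\in\mathbb Z^r$ be bounded. For independent uniform $p,p'$, put
$$\Theta=\operatorname*{avg}_{0\le j<P}\Phi\big(\mathbf t(p),\mathbf o(p)+j\lambda\big)\,\Phi\big(\mathbf t(p'),\mathbf o(p')+j\lambda'\big).$$
We claim that
$$\mathbb E\Theta^2\le CD^2,\qquad\text{and}\qquad\mathbb E\Theta^2\le CD^2P^{-1/6}\ \text{ if $\lambda$ or $\lambda'$ is nonconstant.}\tag{12}$$

Expand $\Theta$ into sixteen terms. By Lemma 4, we may treat each as a multilinear form in four independent vectors. By (G), its mean square is at most $C\,\mathbb E\|\operatorname{avg}_j\Pi_j\otimes\Pi_j'\|_F^2$, where $\Pi_j$ and $\Pi_j'$ are the matrices of the two factors. This gives the first bound.

For the second, suppose $\lambda$ is nonconstant and the first factor is $\Phi_{ac}$. If $\lambda_a\ne\lambda_c$, the $\Pi_j$ have disjoint supports, so the squared norm is at most $D^2/P$.

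Otherwise subtract a constant to make $\lambda_a=\lambda_c=0$, and pick $l$ with $\lambda_l\ne0$. Lemma 4 lets us average $o_l(p)$ over a period of $\mu$. In $\langle\Pi_j,\Pi_{j'}\rangle_F$ this produces the factor $R_\mu((j-j')\lambda_l)$, where $R_\mu$ is the normalized autocorrelation of $\mu$. By Parseval and (7),
$$\operatorname*{avg}_j|R_\mu(j\lambda_l)|\le\big(2|\lambda_l|P^{-1/3}\big)^{1/2}.$$
This proves (12).

**Step 4: paired but unmatched quadruples.** Fix $E,E'\in\mathcal E$. Choose $p_1,p_3$ uniformly, and put $p_2=p_1+w\cdot E$ and $p_4=p_3+w\cdot E'$ modulo $A$. Let $U\subseteq\mathbb Q^{r\times4}$ be spanned by the layers and row indicators. We first show that, except with probability $C2^{-n/30}$, the space $U$ contains $e_{l1}+e_{l2}$ for every $l$.

If it does not, some $c\in U^\perp$ from a bounded list has $c_{l1}+c_{l2}\ne0$. Adding $2^i$ to $v_l$ complements row $l$ of $B_i$. Adding $2^i$ to $p_1$ complements its first two columns. Both operations preserve the earlier layers and the event $(B_i)_{l1}=(B_i)_{l2}$. On that event, the mixed difference of $\langle c,B_i\rangle$ is nonzero.

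The relation therefore survives each agreement between $t_l(p_1)$ and $t_l(p_2)$ with conditional probability at most $3/4$. It survives $h/10$ agreements with probability at most $(3/4)^{h/10}$.

To bound the chance of fewer agreements, note that $t=t_l(p_1)$ is independent of $w$. At most $2^{0.47h}$ vectors $t'$ agree with $t$ in fewer than $h/10$ places. For each of them, $t'-t-E$ has an entry $\pm1$ at some index below $h/5$. Hence $w\cdot(t'-t-E)\equiv0\pmod A$ has probability at most $2^{1-0.8h}$. This proves the assertion about $U$. The exceptional event is negligible, since $|\Phi|\le4D$.

Now condition on $p_1,p_3$ and on all weights and shifts modulo $A$. Call this information $\mathcal F$. Suppose the quadruple is unmatched and not exceptional. Then $U$ contains an array with columns $(\lambda,0,\lambda',0)$, where $\lambda$ or $\lambda'$ is nonconstant. After scaling, it is a bounded integer combination of boundedly many layers and row indicators.

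Translate the corresponding weights and shifts by $Aj$ times these coefficients, for $0\le j<P$. This preserves $\mathcal F$, moves the offsets by $j(\lambda,0,\lambda',0)$, and changes probabilities by a factor $1+O(1/P)$. With $\Theta$ formed at $p_1,p_3$, we obtain
$$\Big|\mathbb E\Big[\prod_i\Phi_{p_i}\,\Big|\,\mathcal F\Big]\Big|\le\mathbb E\Big[|\Theta\,\Phi_{p_2}\Phi_{p_4}|+\frac CP\prod_i|\Phi_{p_i}|\;\Big|\;\mathcal F\Big].$$

The pair $(p_2,p_4)$ is also uniform and independent of the weights and shifts. Sum over the bounded list of pairs $(\lambda,\lambda')$, and use Cauchy–Schwarz and (12). The expectation of the right side, over this event, is at most $CD^2P^{-1/12}$.

The bounds are nonnegative, so we may overcount quadruples. Their total contribution is at most
$$C|\mathcal E|^2A^2D^2P^{-1/12}=o(\sigma^4).$$
Steps 1, 2 and 4 prove the fourth-moment bound.

**Step 5: the second moment.** Choose $k_0=10^4$ disjoint pairs in $\{2,\dots,r\}$, and condition on $w$. For a pair $\beta=(a,b)$, put
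$$U_\beta(x,z)=(f_a[z]-f_b[z])_x\,\tilde\mu(z-v_a)\tilde\mu(z-v_b),\qquad G_\beta=\mathbb E_{v_a,v_b}U_\beta U_\beta^\top.$$
Give the matrix entry indexed by $(x,z),(x',z')$ the weight $R(z-z')^{r-4}$. These weights are nonnegative and equal one on the diagonal. For distinct $\beta,\beta'$, the weighted inner product $\langle G_\beta,G_{\beta'}\rangle$ is the conditional second moment of the corresponding $\Psi$.

The weighted norm $\|G_\beta\|^2$ is the same second moment when $f_c,f_d$ are replaced by $f_a,f_b$. The fourth-moment bound thus gives $\mathbb E_w\|G_\beta\|^2\le10^4\sigma^2$.

For tame $w$, equation (6) shows that $t_l(p)$ is uniform given $o_l(p)$, up to a factor $1+o(1)$. By (G), $\sum_{x,\tau}(\mathbb E_tf_l(t,\tau)_x)^2\le12$. Hence $|\mathbb E_{v_l}f_l[z]_x|$ has average $o(1)$ over $X\times[0,AT)$.

Together with (5), this shows that the diagonal of $G_\beta$ has average $2-o(1)$ on these $\sigma^2$ indices. By Cauchy–Schwarz, $\mathbb E_w\|\sum_\beta G_\beta\|^2\ge3k_0^2\sigma^2$. Therefore
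$$\sum_{\beta\ne\beta'}\mathbb E_w\langle G_\beta,G_{\beta'}\rangle\ge(3k_0^2-10^4k_0)\sigma^2=2k_0^2\sigma^2,$$
and some term is at least $\sigma^2$. □

### A.7 PROOF OF PROPOSITION 3

Choose $a,b,c,d$ as in Lemma 6. Write $F_\eta$ for the block score with tie-breaking vector $\eta$.

**Step 1: extracting the statistic from scores.** Set $\eta_a=0$ and $\eta_c=10$, and give the guards the values $-10$ and $-20$. For $k_l\in\{-1,0,1\}$ and $\epsilon_l\in\{\pm1\}$, set
$$\eta_b=k_b+\frac{\epsilon_b}{10},\qquad\eta_d=10+k_d+\frac{\epsilon_d}{10},\qquad\eta_l=k_l+\epsilon_l\Big(\frac15+\frac l{10r}\Big)\quad\text{for blockers }l.$$
This gives $k_1=6^{r-2}$ admissible vectors. The finite set in Proposition 3 is their union over all choices of $a,b,c,d$. Define
$$\Psi^\circ=-\sum_{(k_l),(\epsilon_l)}\Big(\prod_{l\in[r]\setminus\{a,c\}}(-1)^{k_l}\epsilon_l\Big)F_\eta.$$

A cluster missing a label in $[r]$ has a score independent of some $\epsilon_l$, so it cancels. By Lemma 2(c), only full clusters remain. On the tame event, (5) shows that a guard comes first at every position occupied by a copy in $[r]$.

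Write $y^l$ for the bit $y_s$ of copy $l$ at a given position. Changing $\epsilon_b$ transposes copies $a$ and $b$ exactly where both are present and $k_b+y^b=y^a$. Changing $\epsilon_d$ acts similarly on $c$ and $d$. The mixed difference of the score comes only from places where these two pairs are adjacent. The guards prevent such adjacency across positions.

Within one position, the mixed difference is $-H(z)$ if both ties occur and no blocker follows $a$, and zero otherwise. Taking the difference in a blocker's $\epsilon_l$ replaces its condition by minus the indicator that it is present and $k_l+y^l=y^a$. Finally, summing over the $k_l$ with signs produces $\prod_{l\le r}(-1)^{y^l}$, because $r$ is even.

Thus, on the tame event, $\Psi^\circ$ is the sum defining $\Psi$, restricted to the positions where all $r$ copies are present.

**Step 2: the ends are negligible.** On the tame event, the two sums agree outside the set $\mathcal Z$ of positions within $2W$ of $0$ or $AT$. Fix tame $w,v_a,v_b,v_c,v_d$. On $\mathcal Z$, each sum has coefficients bounded by $4|X|$ and one factor $\psi(z-v_l)$ for each blocker, where $\psi$ is $\tilde\mu$ or $\tilde\mu1_{\operatorname{im}\pi}$.

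A standard shift is a mixture of uniform laws on intervals of length $L$. By (5), in both cases,
$$|\mathbb E_v\psi(z-v)\psi(z'-v)|\le|R(z-z')|+O(n^3/P).$$
Lemma 5, restricted to quadruples $(z,0,0,0)$, gives $\mathbb E_w\sum_{z\in\mathbb Z_L}|R(z)|^{r-4}\le P|\mathcal E|+1$. Also $|\mathcal Z|^2(Cn^3/P)^{r-4}\le1$. Indeed, $2^{\lfloor\gamma h\rfloor}\le|\mathcal E|\le P^{1/30}$ and $r\gamma\ge30$ imply $P^{r-4}\ge N^{100}$. Hence
$$\mathbb E(\Psi^\circ-\Psi)^2\le C|X|^2\frac{W^2}LP|\mathcal E|=Cn^4\sigma^2\frac{|X||\mathcal E|}{P^2}=o(\sigma^2).\tag{13}$$

**Step 3: the statistic has few approximate periods.** Regard $\Psi$ as a function of $v_1\in\mathbb Z_L$. We have
$$|\widehat{\tilde\mu}(\xi)|=|\hat\mu(\xi)|\prod_{i<h}|\cos(\pi\xi w_i/L)|.$$
This vanishes for even $\xi$. For odd $\xi$, each cosine has fourth moment $3/8$. So $\mathbb E_w\sum_\xi|\widehat{\tilde\mu}(\xi)|^4\le P(3/4)^h$.

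The coefficient $\hat\Psi(\xi)$ is a Fourier coefficient of $\tilde\mu$ times a sum involving the other $r-5$ blockers. Expand the fourth absolute power of that sum and average over their shifts. At most $3A^2|\mathcal E|^2$ quadruples of residues modulo $A$ are paired, and Lemma 5 controls the rest. Therefore
$$\mathbb E\sum_\xi|\hat\Psi(\xi)|^4\le(8D)^4\big(3A^2|\mathcal E|^2P(3/4)^h+1\big)\le2^{-0.4n}\sigma^4.\tag{14}$$
The sum over $\xi$ is the mean square of the autocorrelation of $\Psi$.

Apply the Paley–Zygmund and Markov inequalities to Lemma 6, (13) and (14). With probability bounded below by an absolute constant, the variables $w,v_2,\dots,v_q$ satisfy all of the following:

- $\mathbb E_{v_1}\Psi^2\ge\sigma^2/2$ and $\mathbb E_{v_1}\Psi^4\le C\sigma^4$;
- $\mathbb E_{v_1}(\Psi^\circ-\Psi)^2=o(\sigma^2)$;
- $|\mathbb E_{v_1}\Psi(v_1+u)\Psi(v_1)|\le\sigma^2/4$ for all but $2^{-n/3}L$ residues $u$.

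Fix such values. For each nonexceptional $u$, the variable $(\Psi(v_1+u)-\Psi(v_1))/\sigma$ has mean zero, variance at least $1/2$ and bounded fourth moment. After subtracting any constant $z$, its second moment is at least $\frac12+z^2$ and its fourth moment is at most $C(1+z^4)$. Paley–Zygmund gives an absolute $\kappa_3>0$ such that
$$\rho_\Psi(u)\ge\kappa_3\quad\text{for all but }2^{-n/3}L\text{ residues }u.\tag{15}$$

**Step 4: one of the scores is mobile.** Suppose none of the $k_1$ functions $F_\eta$ is $\kappa_1$-mobile. Then each set
$$\mathcal U_\eta=\{u\in(-L,L):\rho_{F_\eta}(u)\le\kappa_1\}$$
has more than $2^{-\kappa_1n}L$ elements. Classify the tuples in $\prod_\eta\mathcal U_\eta$ by their differences from the first entry. There are at most $(4L)^{k_1-1}$ classes. Some set $\mathcal U\subseteq(-L,L)$ with
$$|\mathcal U|\ge4^{-k_1}2^{-k_1\kappa_1n}L$$
therefore has a translate inside every $\mathcal U_\eta$.

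For $u\in\mathcal U-\mathcal U$, the triangle inequality and the near-invariance of a standard shift give $\rho_{F_\eta}(u)\le3\kappa_1$ for every $\eta$. Since $\Psi^\circ$ is a signed sum of the $F_\eta$ and is close to $\Psi$, we get
$$\rho_\Psi(u)\le3k_1\kappa_1+o(1).$$
These values of $u$ cover at least $|\mathcal U|/2$ residues modulo $L$. If $\kappa_1$ is a sufficiently small absolute constant, this contradicts (15).

So with probability bounded below, some $F_\eta$ is mobile. A uniform choice from the fixed finite set selects it with probability bounded below. Decreasing $\kappa_1$ preserves mobility and completes the proof. □
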